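# A Short Proof That $r$-Robustness Can Be Approximately Tested in Digraphs of Large Minimum In-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus protocols often require an $r$-robust communication graph, and this property is coNP-complete to verify. Yi, Wang, He, Patterson and Johansson gave an approximate test for digraphs with $n$ vertices, $m$ edges and minimum in-degree greater than $2r+\epsilon n$. It always accepts an $(r+\epsilon n)$-robust digraph, rejects a digraph that is not $r$-robust with probability at least $1-\delta$, and takes $\exp(O(\epsilon^{-2}\ln\frac1{\epsilon\delta}))\cdot m$ time. We obtain the same guarantees, under the same degree assumption, with a simpler algorithm and a shorter proof. A majority vote over a random sample splits the vertices into two sides, and greedy deletion then searches each side for an obstruction to robustness.

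## I. Introduction

In resilient consensus, the honest agents of a network must agree although some of their neighbors send false values. A common defense is for every agent to discard the most extreme values it receives. LeBlanc et al. [1] showed that this defense withstands $F$ malicious agents in each neighborhood if the network is $(2F+1)$-robust. A designer therefore needs a way to check the robustness of a given network.

The exact question is coNP-complete [2]. It can be answered by enumerating pairs of vertex sets [3] or by integer programming [4], but neither method has a polynomial time bound. Yi et al. [5] allowed an additive error of $\epsilon n$. Their main theorem states that, for fixed $\epsilon$ and fixed failure probability, the relaxed question can be answered in linear time when all in-degrees exceed $2r+\epsilon n$. Their proof, the only earlier one we know, estimates two neighborhood counts at every vertex, builds a partition into three parts, and then repairs that partition.

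This paper gives a simpler proof of that result. We change the algorithm and keep the hypothesis, the additive error, the success probability and the time bound. The proof rests on two observations. First, under the degree assumption, each vertex of a set that obstructs robustness has a clear majority of its in-neighbors in that set, so one sampled vote nearly separates two such sets. Second, it is enough that each side of the vote *contains* an obstruction, because greedy deletion will find it. Vertices outside the two sets thus need no analysis, and nothing has to be repaired.

Both tools are classical. Trying all labelings of a small sample is the method of [6]–[8], and it is also the starting point of [5]. Placing vertices by a sampled vote is familiar from dense Max-Cut; see [9, Sec. 5]. Sampling a rough approximation of a hidden set and then cleaning it is used for community detection in [10]. Greedy deletion is the usual way to compute graph cores [11]. In the form of bootstrap percolation, it was related to reachable sets in [2] and used to verify strong robustness in [12]; see also [13, Lemma 1]. Our contribution is the combination, which makes most of the analysis in [5] unnecessary.

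*Outline:* Sections II and III fix the notation and the problem. Section IV presents the algorithm, and Section V proves its guarantees. Section VI compares the two proofs and records some consequences, and Section VII concludes. The lemmas are proved in the appendix.

## II. Preliminaries

Throughout, $G=(V,E)$ is a digraph with $n\ge2$ vertices and $m$ edges, given by adjacency lists. We write $\mathcal N_v$ for the set of in-neighbors of $v$.

**Definition 1** (reachable set [1]). A nonempty set $S\subseteq V$ is *$r$-reachable* if $|\mathcal N_v\setminus S|\ge r$ for some $v\in S$.

**Definition 2** (robustness [1]). The digraph $G$ is *$r$-robust* if it has no two disjoint nonempty vertex sets that both fail to be $r$-reachable.

We call $S$ *$r$-closed* if it is nonempty and not $r$-reachable, that is,
$$S\neq\varnothing\quad\text{and}\quad|\mathcal N_v\setminus S|<r\ \text{ for all }v\in S .$$
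So $G$ fails to be $r$-robust exactly when it has two disjoint $r$-closed sets.

## III. Problem Formulation

We study the Monte Carlo version of the problem posed in [5].

**Problem 1.** The input consists of $G$, integers $r\ge1$ and $1\le\Delta\le n$, and a number $0<\delta<1$. If $G$ is $(r+\Delta)$-robust, the output must be *accept*. If $G$ is not $r$-robust, the output must be *reject* with probability at least $1-\delta$.

Either output is allowed in the remaining case. In the terminology of [5], *accept* certifies $r$-robustness and *reject* refutes $(r+\Delta)$-robustness. We put $\epsilon=\Delta/n$, and $\tilde O(\cdot)$ suppresses powers of $\ln\frac1{\epsilon\delta}$.

## IV. Algorithm

### A. The Degree Assumption

Our hypothesis is that of [5].

**Assumption 1.** Every vertex $v$ satisfies $|\mathcal N_v|>2r+\Delta$.

In particular $m\ge n$, so a pass over the digraph takes $O(m)$ time.

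### B. Voting and Peeling

The algorithm draws
$$t=\left\lceil\frac{2}{\epsilon^2}\ln\frac1{\epsilon\delta}\right\rceil$$
vertices $u_1,\dots,u_t$ and tries every way of giving them signs $s\in\{-1,+1\}^t$. Each vertex adds up the signs of its sampled in-neighbors. The vertices with a positive total form the set
$$S(s)=\Big\{v\in V:\ \sum_{i:\,u_i\in\mathcal N_v}s_i>0\Big\}.$$
The algorithm then looks for an $(r+\Delta)$-closed set on each side of this split.

> **Algorithm 1:** VoteAndPeel$(G,r,\Delta,\delta)$
>
> 1. Draw $u_1,\dots,u_t$ from $V$ independently and uniformly.
> 2. For each $s\in\{-1,+1\}^t$, compute Peel$(S(s),r+\Delta)$ and Peel$(V\setminus S(s),r+\Delta)$. If both are nonempty, return *reject* together with these two sets.
> 3. If no $s$ caused a rejection, return *accept*.

> **Algorithm 2:** Peel$(S,k)$
>
> 1. While some $v\in S$ has $|\mathcal N_v\setminus S|\ge k$, delete $v$ from $S$.
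> 2. Return $S$.

## V. Algorithm Analysis

The following are the guarantees of [5, Theorem 1], with our Algorithm 1 in place of the procedure used there.

**Theorem 1.** *Let $G,r,\Delta,\delta$ be as in Problem 1, let $\epsilon=\Delta/n$, and suppose that Assumption 1 holds. Then Algorithm 1*

1. *always accepts if $G$ is $(r+\epsilon n)$-robust;*
2. *rejects with probability at least $1-\delta$ if $G$ is not $r$-robust, and every rejection comes with two sets that refute $(r+\epsilon n)$-robustness;*
3. *takes $O(2^t(t+m))$ time, which is $\exp(O(\epsilon^{-2}\ln\frac1{\epsilon\delta}))\cdot m=\exp(\tilde O(1/\epsilon^2))\cdot m$.*

We need one lemma for peeling and one for voting. Both are proved in Appendix B.

*Finding a Closed Subset:* Peeling decides exactly whether a set contains a closed subset.

**Lemma 1.** *Peel$(S,k)$ takes $O(n+m)$ time. Its output is empty or $k$-closed, and it contains every $k$-closed subset of $S$.*

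*Separating Two Closed Sets:* One choice of signs is likely to put almost all of two closed sets on opposite sides.

**Lemma 2.** *Suppose that Assumption 1 holds and that $A,B$ are disjoint $r$-closed sets. Let $s_i=+1$ if $u_i\in A$ and $s_i=-1$ otherwise, and put $S=S(s)$. With probability at least $1-\delta$,*
$$|A\setminus S|+|B\cap S|<\Delta.\tag{1}$$

*Proof of Theorem 1.* By Lemma 1, the sets returned with a rejection are $(r+\Delta)$-closed. They lie on opposite sides of a split, so they are disjoint and $G$ is not $(r+\Delta)$-robust. This proves part 1 and the last claim of part 2.

Now suppose that $G$ is not $r$-robust, and fix disjoint $r$-closed sets $A,B$. The signs in Lemma 2 are among those listed in Step 2, so it suffices to show that they cause a rejection whenever (1) holds. In that event, every $v\in A$ satisfies
$$|\mathcal N_v\setminus(A\cap S)|\ \le\ |\mathcal N_v\setminus A|+|A\setminus S|\ <\ r+\Delta .$$
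Since $|\mathcal N_v|>r+\Delta$, this inequality forces $A\cap S$ to be nonempty, and it then shows that $A\cap S$ is $(r+\Delta)$-closed. The same argument, with $B$ and $V\setminus S$ in place of $A$ and $S$, shows that $B\setminus S$ is $(r+\Delta)$-closed. By Lemma 1, both calls to Peel return nonempty sets. This proves part 2.

For part 3, there are $2^t$ sign vectors. For each one, we compute the total sign of every sampled vertex, find $S(s)$ in one pass over the edges, and call Peel twice. This takes $O(t+m)$ time. ∎

## VI. Discussion

### A. Comparison with the Earlier Proof

The procedure of [5] tests the parts that it constructs. Its analysis must therefore control every vertex placed in those parts, whether or not that vertex lies in $A\cup B$. This leads to a third part, four tail events per vertex, the thresholds $r+\Delta/4$, $r+\Delta/2$ and $r+3\Delta/4$, and a correction pass [5, Lemmas 4 and 5]. Nonemptiness is handled separately, through an auxiliary notion of robustness and a bound on the chance that the sample misses $A$ or $B$ [5, Lemmas 2 and 3].

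None of these steps occurs here. By Lemma 1, extra vertices on either side are harmless, so we only count the vertices that $A$ and $B$ lose. A single inequality then gives both nonemptiness and the bound $r+\Delta$.

### B. A Smaller Sample

Theorem 1 uses a general tail bound. A direct calculation improves the exponent when $r$ is at most a constant multiple of $\Delta$.

**Corollary 1.** *Under Assumption 1, parts 1 and 2 of Theorem 1 and the time bound $O(2^t(t+m))$ also hold with*
$$t=\left\lceil\frac4\epsilon\Big(1+\frac r\Delta\Big)\ln\frac1{\epsilon\delta}\right\rceil .$$
*If in addition $r=O(\Delta)$, the running time is then $\exp(\tilde O(1/\epsilon))\cdot m$.*

The calculation is in Appendix C.

### C. Digraphs with a Small In-Degree

The extension to arbitrary digraphs in [5, Corollary 1] carries over by the argument given there. If some vertex $v$ has in-degree at most $2r+\Delta$, then $\{v\}$ and $V\setminus\{v\}$ are both $(2r+\Delta+1)$-closed, and we reject. Otherwise we run Algorithm 1. The combined test accepts every $(2r+\Delta+1)$-robust digraph, and it rejects every digraph that is not $r$-robust with probability at least $1-\delta$.

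## VII. Conclusion and Future Work

When all in-degrees exceed $2r+\epsilon n$, a sampled majority vote followed by greedy deletion tests $r$-robustness with additive error $\epsilon n$. The degree assumption supplies the margin of the vote. It would be interesting to find an equally short argument that achieves the same additive error without it.

## Appendix

### A. Probabilistic Inequalities

The proofs rely on only two outside facts.

*Markov's inequality.* If $Z\ge0$ is a random variable and $a>0$, then $\mathbb P[Z\ge a]\le\mathbb E[Z]/a$.

*Hoeffding's inequality* [14]. Let $X_1,\dots,X_t$ be independent random variables in $[-1,1]$ with common mean $\mu$, and let $\gamma>0$. Each of the events $\sum_iX_i\le t(\mu-\gamma)$ and $\sum_iX_i\ge t(\mu+\gamma)$ has probability at most $e^{-\gamma^2t/2}$.

### B. Proofs from Section V

*Proof of Lemma 1.* By the stopping rule, the output is empty or $k$-closed. Let $T$ be a $k$-closed subset of the input. As long as the current set $S$ contains $T$, every $v\in T$ has $|\mathcal N_v\setminus S|\le|\mathcal N_v\setminus T|<k$. Hence no vertex of $T$ is ever deleted.

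For the time bound, keep the counter $|\mathcal N_v\setminus S|$ for each $v\in S$, and queue $v$ for deletion as soon as its counter is at least $k$. Deleting a vertex increments the counters of its out-neighbors. Every vertex and edge is thus handled $O(1)$ times. ∎

*Proof of Lemma 2.* Call the vertices counted in (1) *misplaced*. Fix $v\in A\cup B$. Let $X_i=s_i$ if $u_i\in\mathcal N_v$ and $X_i=0$ otherwise, so that $v\in S$ exactly when $\sum_iX_i>0$. Each $X_i$ depends only on $u_i$. The $X_i$ are therefore independent, with mean
$$\mu=\frac{|\mathcal N_v\cap A|-|\mathcal N_v\setminus A|}{n}.$$
The two counts in the numerator add up to more than $2r+\Delta$. If $v\in A$, the second is less than $r$, so $\mu>\epsilon$. If $v\in B$, the first is at most $|\mathcal N_v\setminus B|<r$, so $\mu<-\epsilon$.

In either case, Hoeffding's inequality shows that $v$ is misplaced with probability at most $e^{-\epsilon^2t/2}\le\epsilon\delta$. The expected number of misplaced vertices is thus at most $\epsilon\delta n=\delta\Delta$. By Markov's inequality, (1) fails with probability at most $\delta$. ∎

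### C. Proof from Section VI

*Proof of Corollary 1.* Parts 1 and 2 of Theorem 1 use the value of $t$ only to show that each $v\in A\cup B$ is misplaced with probability at most $\epsilon\delta$. We verify this for the new value.

In the notation above, put $Y_i=X_i$ if $v\in A$ and $Y_i=-X_i$ if $v\in B$. A misplaced $v$ has $\sum_iY_i\le0$. The same two counts give $\mathbb P[Y_i=1]>(r+\Delta)/n$ and $\mathbb P[Y_i=-1]<r/n$. With $q=\sqrt{r/(r+\Delta)}\in(0,1)$, it follows that
$$\mathbb E[q^{Y_i}]\le1-\frac{r+\Delta}{n}(1-q)+\frac rn\Big(\frac1q-1\Big)=1-\frac{(\sqrt{r+\Delta}-\sqrt r)^2}{n}\le1-\frac{\Delta^2}{4n(r+\Delta)} .$$
Markov's inequality and independence now give
$$\mathbb P\Big[\sum_iY_i\le0\Big]\le\mathbb E\big[q^{\sum_iY_i}\big]\le\exp\Big(-\frac{t\Delta^2}{4n(r+\Delta)}\Big)\le\epsilon\delta .\qquad∎$$
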